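# Gaussian Equivalence and the Gain of the Cauchy Fidelity in Total Variation Denoising of Smooth Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much is gained by adapting the fidelity term of a total variation (TV) model to Cauchy noise. We consider denoising, without blur, of a smooth periodic image with nondegenerate critical points, sampled on $n\times n$ pixels. The TV weight ranges over $[n^{\theta-1},n^{-1/2}]$ and the noise scale $\gamma$ over $[n^{-a},n^{a}]$, with $\theta,a>0$ small. For a class of fidelities with bounded derivative, convex or not, we prove that with high probability every global minimizer agrees with an ROF reconstruction from Gaussian data, up to a polynomially small fraction of its error. The Gaussian variance is $2\gamma^2$ for the nonconvex Cauchy model and $\pi^2\gamma^2/4$ for the $L^1$-TV model. With the best weights in this range and large $n$, the Cauchy model has the higher PSNR at each of these noise scales. Its gain, averaged over a long enough range of $\log\gamma$, tends to $\frac{40}{7}\log_{10}\frac{\pi^2}{8}=0.521\ldots$ dB for every such image. In the same sense, every even convex Lipschitz fidelity loses at least $0.32$ dB.

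**Key words.** Cauchy noise, image denoising, total variation regularization, nonconvex fidelity, Gaussian approximation, PSNR.

**AMS subject classifications.** 68U10, 94A08, 62G35, 49Q20, 60F05.

## 1. Introduction

A common rule in variational image restoration is to keep the total variation $J(u)=\int|Du|$ of the ROF model [21] and to replace its quadratic fidelity by the negative log-likelihood of the noise. For Cauchy noise of scale $\gamma$, Sciacchitano, Dong and Zeng [22] obtained in this way the model

$$\inf_u\; J(u)+\frac\lambda2\int\log\big(\gamma^2+(u-f)^2\big)\,dx. \tag{1.1}$$

This problem is not convex. They added a quadratic penalty built from the median filter and reported average gains of $0.66$ dB and $0.55$ dB over the $L^1$-TV model [17] in two denoising experiments. Later work includes a convergent algorithm for the nonconvex problem [16] and nonlocal filters based on the same likelihood [14].

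The basic question behind these methods is whether the likelihood really improves on a generic robust fidelity, and by how much. Since a fixed gain in decibels is a constant factor in the squared error, convergence rates cannot decide it. Risk bounds for two-dimensional TV denoising, such as [6, 13, 23] for Gaussian noise and [15] for the $L^1$ fidelity, hold up to constants or logarithms.

For a single location parameter the answer is Huber's variance formula [12], and the best convex loss was recently identified in [10]. For quadratically penalized splines, Cox [8] reduced robust fits to least squares fits of pseudo-data. There are also equivalence theorems between non-Gaussian and Gaussian regression experiments [4, 11], but they do not describe the minimizers of a given functional. We know of no corresponding result for TV in two dimensions.

We answer the question for smooth periodic images with nondegenerate critical points, without blur, in the parameter range (2.3). Each admissible fidelity $\rho$ has an effective variance $\sigma_\rho^2$. We prove the following.

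- Every global minimizer is asymptotically an ROF reconstruction from Gaussian noise of variance $\sigma_\rho^2\gamma^2$ (Theorem 4.3). This applies to (1.1) itself, without a penalty or a constraint.
- If $\sigma_{\rho_1}<\sigma_{\rho_2}$, then after tuning $\rho_1$ gives the higher PSNR for large $n$. Averaged over $\log\gamma$, the gain tends to $\frac{40}7\log_{10}(\sigma_{\rho_2}^2/\sigma_{\rho_1}^2)$ dB (Theorem 5.1).
- For Cauchy noise, (1.1) is the best admissible model. Its average gain is $0.521$ dB over $L^1$-TV and at least $0.32$ dB over every even convex Lipschitz fidelity (Corollary 5.2).

The main difficulty is that the reconstruction responds to the noise down to the width of one pixel, so Gaussian approximation on square blocks is too coarse. We couple the noise with Gaussian noise along arithmetic progressions of pixels that follow the level lines of the image.

To show that the coupling error is negligible, and to convert variances into decibels, we also need the order of the ROF risk. Our lower bound for it adapts to the pixel grid the shift argument used for curves in a Brownian potential by Otto, Palmieri and Wagner [19] and by Dembin, Elboim and Peled [9]; see also [7]. The use of a Green function follows [13], and the use of a Bregman distance follows [3].

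Section 2 describes the noise and the fidelities. Section 3 contains the basic estimates and the coupling. Section 4 proves the equivalence with the Gaussian model, Section 5 compares fidelities, and Section 6 concludes.

## 2. Noise and fidelity modeling

**2.1. The data.** Let $\Omega=(\mathbb R/\mathbb Z)^2$ be divided into $n^2$ square pixels $Q_i$. A *field* is a random function that is constant on each pixel, with independent values on different pixels. The true image $u_*:\Omega\to[0,1]$ is fixed and smooth, and its critical points are nondegenerate. We observe

$$f=\bar u_*+\gamma V,$$

where $\bar u_*$ equals, on each pixel, the value of $u_*$ at its center. The values of the field $V$ have a common symmetric law, with tails bounded by a negative power. The main example is the density $1/(\pi(1+t^2))$.

**2.2. Admissible fidelities.** Let $\rho$ be even, Lipschitz, nondecreasing on $[0,\infty)$ and unbounded, with $\rho(0)=0$. Put

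$$\psi=\rho',\qquad m(t)=\mathbb E\,\psi(t-V),\qquad \sigma_\rho^2=\mathbb E\,\psi(V)^2 .$$

We call $\rho$ *admissible* if $\sigma_\rho>0$ and the following conditions hold.

- **(A1)** $\mathbb E\sup_{|t|\le b}|\psi(t-V)-\psi(-V)|\le Cb$ for all $b>0$.
- **(A2)** $|m(t)-t|\le Ct^2$ and $m(t)\ge ct/(1+t^2)$ for $t\ge0$.
- **(A3)** Either $\rho$ is convex, or $\psi$ is Lipschitz and $\rho(V)$ has moments of all orders.

The normalization $m'(0)=1$ in (A2) only fixes a multiplicative constant. With $\rho_\gamma(t)=\gamma^2\rho(t/\gamma)$, we study the minimizers in $BV(\Omega)$ of

$$\mathcal E(u)=\alpha J(u)+\int_\Omega\rho_\gamma(u-f)\,dx. \tag{2.1}$$

For Cauchy noise, the two main examples are

$$\rho(t)=2\log(1+t^2),\qquad m(t)=\frac{4t}{4+t^2},\qquad\sigma_\rho^2=2,$$

$$\rho(t)=\frac\pi2|t|,\qquad m(t)=\arctan t,\qquad\sigma_\rho^2=\frac{\pi^2}4.$$

The first gives (1.1) with $\lambda=4\gamma^2/\alpha$, and the second gives $L^1$-TV.

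Every nonconstant even convex Lipschitz function has a multiple that is admissible for Cauchy noise. Indeed, $m$ is then smooth and strictly increasing with bounded derivatives, and the left side of (A1) is at most $2m(b)$.

If $V$ has a symmetric stable density $g$ of index less than two, a multiple of $-\log(g/g(0))$ is admissible. Here $g$ is smooth and unimodal, and its tail expansions [18] show that $\psi$ is bounded, Lipschitz and of order $1/t$ at infinity. Then (A2) follows from $m(t)=\int_0^\infty\psi(x)\big(g(x-t)-g(x+t)\big)dx$.

We write $\|\cdot\|$ for the $L^2(\Omega)$ norm. Let $W$ be a standard Gaussian field. Our reference is the ROF solution and its risk,

$$U=\arg\min_u\ \alpha J(u)+\tfrac12\|u-u_*-\sigma W\|^2,\qquad R(\sigma,\alpha)=\mathbb E\|U-u_*\|^2. \tag{2.2}$$

**2.3. Parameters and notation.** Fix $\theta\in(0,1/4]$. Throughout, $n$ is large and

$$n^{\theta-1}\le\alpha\le n^{-1/2},\qquad n^{-a}\le\gamma\le n^a,\qquad \sigma=\sigma_\rho\gamma, \tag{2.3}$$

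where $a>0$ is sufficiently small in terms of $\theta$.

We use three comparisons. We write $A\lesssim B$ if $A\le CB$, $A\preceq B$ if $A\le C(\log n)^CB$, and $A\prec B$ if $A\le Cn^{C_0a}B$ with an absolute constant $C_0$. An event holds *with high probability* (w.h.p.) if, for every fixed $D$, it fails with probability $O(n^{-D})$. Constants may depend on $u_*,\rho,\theta,D$ and the law of $V$, but are uniform in the range (2.3).

Set

$$\varepsilon=\frac\sigma n,\quad s=\Big(\frac\varepsilon\alpha\Big)^{2/3},\quad H=s\sqrt\alpha,\quad r^2=\alpha^2+H^2,\quad\delta=n^{-1/4},\quad\vartheta=s^{1/16}.$$

Then $\varepsilon=\alpha s^{3/2}$, $H^2=\varepsilon^{4/3}\alpha^{-1/3}$, and

$$n^{-1/3}\prec s\prec n^{-2\theta/3},\qquad n^{-7/12}\prec H,\qquad n^{-4/7}\prec r\prec n^{-1/2},\qquad n^{-1/48}\prec\vartheta\prec n^{-\theta/24}.$$

We use Gaussian concentration and the following form of Bernstein's inequality [2]. Suppose that at most $n^2$ independent centered variables have sub-Gaussian norms at most $b$ and total variance at most $v^2$. Then their sum is $\preceq v+b$ in absolute value, w.h.p. This follows from the bounded case by truncating at $b\log n$.

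## 3. Variational model

**3.1. Total variation near a smooth image.** Let $Z$ be the finite set of critical points of $u_*$, and let $d=\operatorname{dist}(\cdot,Z)$. Outside $Z$ define

$$\nu=\frac{\nabla u_*}{|\nabla u_*|},\qquad\tau=(-\nu_2,\nu_1),\qquad\kappa=\operatorname{div}\nu,\qquad\omega=\frac1{\max(d,s)}.$$

Nondegeneracy gives $|\nabla u_*|\asymp d$ and $|\nabla\nu|\lesssim1/d$.

For bounded $w\in BV(\Omega)$, let $\mu_w=|Dw|-\nu\cdot Dw\ge0$ and $X(w)=\mu_w(\Omega)$. Integrating by parts after removing small discs around $Z$ gives $J(w)=X(w)-\int\kappa w$. Hence, for $|h|\le2$,

$$J(u_*+h)-J(u_*)=X(u_*+h)-\int\kappa h,\qquad \int\frac{|h|}d\preceq\|h\|+n^{-2}. \tag{3.1}$$

For the second bound, split the integral at $d=n^{-2}$ and use Cauchy–Schwarz on the outer part.

We measure perturbations and noise by

$$\mathcal N(h)=s\int|\tau\cdot Dh|+s^2\int\omega|Dh|+\int|h|,\qquad\|\eta\|_*=\sup_{\mathcal N(h)\le1}\int\eta h.$$

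The coarea formula [1] gives

$$\mathcal N(h)=\int_0^\infty\big(\mathcal N(1_{\{h>t\}})+\mathcal N(1_{\{h<-t\}})\big)\,dt. \tag{3.2}$$

Let $h^\flat=\max(-\delta,\min(h,\delta))$ and $h^\sharp=h-h^\flat$. The part of (3.2) with $t>\delta$ equals $\mathcal N(h^\sharp)$.

**Lemma 3.1.** *Let $h\in BV(\Omega)$, $|h|\le2$ and $X=X(u_*+h)$. Then*

$$\alpha\mathcal N(h)\preceq H\sqrt{\alpha X}+s\alpha X+H^2+\alpha\|h\|. \tag{3.3}$$

*If moreover $\|h\|^2+\alpha X\prec r^2$, then $\alpha\mathcal N(h)\prec r^2$ and $\alpha\mathcal N(h^\sharp)\prec\vartheta r^2$.*

*Proof.* Under mollification of $h$, the quantities $X$ and $\|h\|$ converge and $\mathcal N$ is lower semicontinuous. We may therefore assume that $h$ is smooth. With $u=u_*+h$ and $\mu=|\nabla u|-\partial_\nu u$,

$$|\partial_\tau h|^2\le2\mu|\nabla u|,\qquad\max(|\nabla u|,|\nabla h|)\le\mu+\partial_\nu h+C.$$

Since $J(u)\le X+C$, we get $\int|\partial_\tau h|\lesssim\sqrt X+X$. Since $|\operatorname{div}(\omega\nu)|\lesssim\omega/d$, integration by parts gives $\int\omega|\nabla h|\le X/s+C\log n$. This proves (3.3), and hence the bound on $\alpha\mathcal N(h)$.

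Let $S=\{|h|>\delta\}$ and $q=\|h\|/\delta\prec n^{-1/4}$. Then $|S|\le q^2$, $\int_S\omega\lesssim q$ and $\int|h^\sharp|\le q\|h\|$. Integrating the same pointwise inequalities over $S$, where $\nabla h=\nabla h^\sharp$, and using (3.1), we find

$$\int_S|\nabla u|\preceq X+\|h\|+n^{-2}+q^2,\qquad\int_S\omega|\nabla h|\preceq\frac{X+\|h\|+n^{-2}}s+q.$$

Therefore

$$\mathcal N(h^\sharp)\preceq sX+s\sqrt X\,(\|h\|+n^{-2}+q^2)^{1/2}+(s+q)\|h\|+s^2q+n^{-2}.$$

Multiplying by $\alpha$ gives $\alpha\mathcal N(h^\sharp)\prec(s+n^{-1/4})r^2\prec\vartheta r^2$. ∎

**3.2. The size of the noise.** In the next statement, $s$ may be any number in $[n^{-2/5},1/10]$.

**Proposition 3.2.** *Let $\eta$ be a centered field whose values have variances at most $v^2$ and sub-Gaussian norms at most $b$. Then w.h.p.*

$$\|\eta\|_*\preceq\frac{v+b\sqrt s}{ns^{3/2}}.$$

*Proof.* Partition $\Omega$ into rectangles $T$ of pixels, with sides between $s$ and $3s$. Let $\chi_T$ equal one on $T$ and vanish at distance $s$ from it, with $0\le\chi_T\le1$ and $|\nabla\chi_T|\lesssim1/s$. Near $T$ use coordinates in the frame $e_1=\nu(x_T)$, $e_2=\tau(x_T)$, for some $x_T\in T\setminus Z$. On the support of $\chi_T$ we have $|e_2-\tau|\lesssim s\omega$.

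Let $Ay=(y_1,sy_2)$ and $\Gamma(z)=z/(2\pi|z|^2)$. The vector field $(s\Gamma_1(Ay),\Gamma_2(Ay))$ has the Dirac mass as its divergence. Thus, with $g=\chi_Th$,

$$\int_T\eta h=\int s\zeta_1\,D_1g+\int\zeta_2\,D_2g,\qquad\zeta(x)=\int_T\eta(y)\Gamma(A(y-x))\,dy.$$

The sum over $T$ of $\int(s|D_1g|+|D_2g|)$ is $\lesssim\mathcal N(h)/s$. Consequently,

$$\|\eta\|_*\lesssim\frac1{ns}\max_T\sup_{x\in\operatorname{supp}\chi_T}\Big|\sum_{Q_i\subset T}a_i\eta_i\Big|,\qquad a_i=\int_{n(Q_i-x)}\Gamma(Ay)\,dy. \tag{3.4}$$

Let $\ell_i\lesssim n$ be the distance from the origin to $A(n(Q_i-x))$. Direct integration, and counting the unit squares that meet a rectangle, give

$$|a_i|\lesssim\min(\log n,1/\ell_i),\qquad\#\{i:\ell_i\le t\}\lesssim\frac{t(t+1)}s\quad(t\ge s). \tag{3.5}$$

Summation over dyadic $t$ yields $\sum|a_i|^2\preceq1/s$. For fixed $x$, Bernstein's inequality bounds the sum in (3.4) by $\preceq v/\sqrt s+b$.

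Finally, $|\zeta(x)-\zeta(x')|\lesssim\|\eta\|_\infty s^{-1}|x-x'|^{1/2}$, and $\|\eta\|_\infty\preceq b$ w.h.p. A union bound over the rectangles and over a net of mesh $n^{-10}$ completes the proof. ∎

For the value of $s$ chosen in Section 2.3, the bound is $(v+b\sqrt s)\alpha/\sigma$. In particular, $\|\sigma W\|_*\preceq\alpha$. Taking instead $s=1/10$, we obtain w.h.p.

$$\Big|\int\eta h\Big|\preceq\frac bn\Big(J(h)+\int|h|\Big)\quad\text{for all }h\in BV(\Omega). \tag{3.6}$$

**3.3. Coupling along the level lines.** The linear part of the fidelity involves the field $\xi=\gamma\psi(V)$. It is centered, has variance $\sigma^2$, and satisfies $|\xi|\lesssim\sigma$. We now make it close to Gaussian noise in the dual norm.

**Proposition 3.3.** *The fields $V$ and $W$ can be coupled so that $\|\xi-\sigma W\|_*\preceq\vartheta\alpha$ w.h.p.*

*Proof.* Fix a rectangle $T$ and its frame from the preceding proof. By Minkowski's theorem, there is $p\in\mathbb Z^2\setminus\{0\}$ with

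$$|p\cdot e_1|\le\sqrt s,\qquad|p\cdot e_2|\le1/\sqrt s.$$

Put $\beta=s^{1/4}$ and $k=\lfloor1/\beta\rfloor$. Each progression $i+\mathbb Zp$ meets $T$ in consecutive terms. If there are at least $k$ of them, divide them into groups of between $k$ and $2k$ consecutive terms. Two indices in one group satisfy $|A(i-j)|\lesssim k\sqrt s\le\beta$.

A progression with fewer than $k$ terms in $T$ lies on a chord of length $O(s^{-3/4})$, in pixel units. This is much shorter than the sides of $T$, so the chord joins adjacent sides. All ungrouped pixels therefore lie within $O(s^{-3/4})$ pixels of a corner.

We use Rio's theorem [20]: a sum of $k$ independent, identically distributed centered variables, with variance $\sigma^2$ and fourth moment $O(\sigma^4)$, is at quadratic Wasserstein distance $O(\sigma)$ from $N(0,k\sigma^2)$, uniformly in $k$. Couple the two sums in each group $G$ accordingly, and draw the individual values from their conditional laws. Then $\eta=\xi-\sigma W$ satisfies

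$$\mathbb E\Big(\sum_{i\in G}\eta_i\Big)^2\lesssim\sigma^2.$$

Do this independently for all groups in all rectangles, and use independent values on the ungrouped pixels.

We again estimate (3.4). Fix $x$, let $Y_G=\sum_{i\in G}a_i\eta_i$, and let $a_G$ be a coefficient of smallest length in $G$. The $\xi_i$ are independent, and so are the $W_i$. Hence

$$\mathbb E|Y_G|^2\lesssim\sigma^2\Big(|a_G|^2+\sum_{i\in G}|a_i-a_G|^2\Big).$$

The first terms sum to at most $k^{-1}\sum|a_i|^2\preceq\beta/s$. If $\ell_i\ge\sqrt\beta$, the bound $|\nabla\Gamma(z)|\lesssim|z|^{-2}$ gives $|a_i-a_G|\lesssim\beta/\ell_i^2$. Otherwise we use $|a_i-a_G|\le2|a_i|\lesssim\log n$. By (3.5), the second terms sum to $\preceq\sqrt\beta/s$.

At most $O((t+1)s^{-3/4})$ ungrouped pixels have $\ell_i\le t$. They contribute $\preceq s^{-3/4}$ to $\sum|a_i|^2$.

The sum in (3.4) thus consists of independent centered terms, with total variance $\preceq\sigma^2s^{1/8}/s$ and sub-Gaussian norms $\preceq\sigma\sqrt k$. By Bernstein's inequality, it is $\preceq\sigma s^{1/16}/\sqrt s$. The same net argument as before gives the result. ∎

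**3.4. Existence and a minimum–maximum principle.** Minimizers of (2.1) exist by the direct method. Indeed, $J$ controls $u$ up to a constant, and the growth of $\rho$ controls the constant. The deterministic bound $\inf f\le u\le\sup f$ of [22, Theorem 3.1] is very weak for heavy-tailed data, so we replace it by a probabilistic one.

**Proposition 3.4.** *W.h.p., $U$ and all minimizers of (2.1) take values in $[-1,2]$.*

*Proof.* We prove the upper bound; the lower bound is symmetric. Write $\psi_\gamma=\rho_\gamma'$ and $m_\gamma(t)=\gamma m(t/\gamma)$. For a minimizer $u$ and $E_t=\{u>t\}$,

$$0\ge\mathcal E(u)-\mathcal E(\min(u,2))=\int_2^\infty\Big(\alpha\operatorname{Per}(E_t)+\int_{E_t}\psi_\gamma(t-f)\Big)dt. \tag{3.7}$$

For fixed $t\ge2$, (3.6) bounds the integrand below by

$$(\alpha-\varepsilon')\operatorname{Per}(E_t)-\varepsilon'|E_t|+\int_{E_t}m_\gamma(t-\bar u_*),\qquad\varepsilon'\preceq\varepsilon\ll\alpha. \tag{3.8}$$

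If $\rho$ is convex, then $\psi_\gamma(t-f)\ge\psi_\gamma(2-f)$, so only the field with $t=2$ is needed. Since $m_\gamma(2-\bar u_*)\gtrsim\min(1,\gamma^2)\gg\varepsilon'$, the integrand is positive whenever $|E_t|>0$. The same argument applies to $U$, with the field $1-\sigma W$.

In the other case of (A3), $\psi$ is Lipschitz and w.h.p. $\|f\|_\infty\le n^C$. A net makes (3.8) simultaneous for $2\le t\le n^C$. For larger $t$, the integrand in (3.7) is nonnegative.

If $0<|E_t|\le1/2$, then (3.8) is positive because $|E_t|\lesssim\operatorname{Per}(E_t)$. Suppose that $|E_t|>1/2$. W.h.p. $\mathcal E(u_*)\lesssim\gamma^2$, by the moment assumption, and $|V|\le C$ on three quarters of $\Omega$. Thus $u-f\ge t-1-C\gamma$ on a quarter of $\Omega$. Since $\mathcal E(u)\le\mathcal E(u_*)$ and $\rho$ is unbounded, this forces $t\lesssim1+\gamma$. Then $m_\gamma(t-\bar u_*)\gtrsim\min(1,\gamma^2)$ by (A2), and (3.8) is again positive.

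In all cases, (3.7) implies $u\le2$. ∎

## 4. The equivalent Gaussian model

**4.1. Upper bounds.** We begin with the ROF error $h_0=U-u_*$.

**Proposition 4.1.** *W.h.p.,*

$$\|h_0\|^2+\alpha X(U)\preceq r^2,\qquad\int_{\{|h_0|>2\delta\}}h_0^2\prec\vartheta r^2,\qquad\int h_0u_*=-(1+o(1))\alpha J(u_*). \tag{4.1}$$

*Proof.* By Proposition 3.4, $|h_0|\le2$. Comparison of $U$ with $u_*$ gives

$$\alpha X(U)+\tfrac12\|h_0\|^2\le\alpha\int\kappa h_0+\|\sigma W\|_*\,\mathcal N(h_0).$$

The first bound follows from (3.1), (3.3), Proposition 3.2 and Young's inequality.

For $b>0$, the field $z=\nabla u_*/\max(|\nabla u_*|,b)$ satisfies $|z|\le1$, $|\operatorname{div}z|\le C_1/b$ and $\int(|\nabla u_*|-z\cdot\nabla u_*)\lesssim b^3$. For smooth $h$, use $|\nabla(u_*+h)|\ge z\cdot\nabla(u_*+h)$ on $\{|h|>\delta\}$ to obtain

$$J(u_*+h^\flat)\le J(u_*+h)+Cb^3+\frac{C_1}b\int|h^\sharp|.$$

Mollification extends this to $BV$. Choose $b=2C_1\alpha/\delta$ and compare $U$ with $u_*+h_0^\flat$. By Lemma 3.1,

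$$\frac12\int\big(\delta|h_0^\sharp|+|h_0^\sharp|^2\big)\le\sigma\int Wh_0^\sharp+C\frac{\alpha^4}{\delta^3}\prec\vartheta r^2.$$

This proves the second bound.

Finally, comparison with $(1+t)U$ gives $\alpha J(U)=\int(\sigma W-h_0)U$. By (3.1) and the first bound, $J(U)=J(u_*)+o(1)$ and $\|h_0\|^2=o(\alpha)$. By (3.6), $\sigma\int WU=o(\alpha)$. The last assertion follows. ∎

**4.2. The order of the risk.** We next show that the first bound in (4.1) is sharp up to logarithms.

**Proposition 4.2.** *In the range (2.3),*

$$R(\sigma,\alpha)\preceq\alpha^2+\varepsilon^{4/3}\alpha^{-1/3}\preceq R(\sigma,\alpha).$$

*Moreover, $\big|\|h_0\|-\sqrt{R(\sigma,\alpha)}\big|\preceq\varepsilon$ w.h.p.*

*Proof.* The ROF map is nonexpansive. Thus $\|h_0\|$ is an $\varepsilon$-Lipschitz function of the Gaussian vector $(W_i)$, which gives the last statement. Since $\varepsilon/r\prec n^{-3/7}$, it remains to prove $r\preceq\|h_0\|$ w.h.p.

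By (4.1), $\|h_0\|\gtrsim\alpha$. Let $\Lambda=\lceil\log n\rceil^k$, with $k$ to be fixed at the end. If $\alpha>H/\Lambda$, we are done. Assume therefore that $\alpha\le H/\Lambda$, or equivalently

$$H\le s^2/\Lambda.$$

Then $X(U)\preceq s^2$. The powers of $\log n$ hidden in $\preceq$ below do not depend on $k$.

*Step 1: level sets.* Choose a point at which $\partial_1u_*\ne0$ and whose horizontal line avoids $Z$. The implicit function theorem provides a closed horizontal strip $\Sigma$ disjoint from $Z$ and a compact interval $\mathcal T$ of regular values with the following property. For $t\in\mathcal T$, the boundary of $A_t=\{u_*>t\}$ is, in a fixed rectangle crossing $\Sigma$, a graph over $x_2$ with bounded slope.

For almost every $t$, the set $\{U>t\}$ minimizes $\alpha\operatorname{Per}(E)+\int_E(t-u_*-\sigma W)$ [5]. Equivalently, it minimizes

$$F(E;W)=\alpha\operatorname{Per}(E)+\int_{E\triangle A_t}|u_*-t|-\sigma\int Wv,\qquad v=1_E-1_{A_t}.$$

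Define the measure $\mathfrak m_E=\mu_{1_E}+s^2(|D1_E|+|D1_{A_t}|)$. The coarea formula gives $\int X(1_{\{U>t\}})dt=X(U)$, and $\operatorname{Per}(E)\le X(1_E)+C$. Hence there is a deterministic $\Lambda_0\preceq1$ such that, w.h.p., $\mathfrak m_{\{U>t\}}(\Omega)\le\Lambda_0s^2$ on three quarters of $\mathcal T$.

We shall show that, for each fixed $t\in\mathcal T$, w.h.p. no minimizer of $F$ satisfies

$$|E\triangle A_t|\le H/\Lambda^2,\qquad\mathfrak m_E(\Omega)\le\Lambda_0s^2. \tag{4.2}$$

By Fubini's theorem and Markov's inequality, this then holds w.h.p. on three quarters of $\mathcal T$. Consequently $\|h_0\|\ge\int|\{U>t\}\triangle A_t|\,dt\gtrsim H/\Lambda^2$, as required.

*Step 2: shifts.* Choose multiples $L$ and $b$ of $2/n$ with $L\asymp H/s=\sqrt\alpha$ and $b\asymp H/\Lambda$. Both $nL$ and $nb$ tend to infinity. Fill $\Sigma$, up to its two ends, with horizontal slabs of height $L$ made of pixel rows.

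For each residue $o$ modulo $\Lambda^2$, let $S_o$ be the union of the interior slabs with index congruent to $o$. Let $\tilde S_o$ also include their neighbors. Every set satisfying (4.2) belongs to one of the deterministic classes

$$\mathcal C_o=\{E:\ \text{(4.2) holds and }\mathfrak m_E(\tilde S_o)\le3\Lambda_0s^2/\Lambda^2\}.$$

It suffices to treat one nonempty class.

The midlines of consecutive slabs of $S_o$ bound $K\asymp1/(\Lambda^2L)$ bands, and $K\ge n^{1/5}$. Let $\varphi_j(x_2)$ be smooth, supported in band $j$, and equal to $b$ on the part of that band outside $S_o$, with

$$|\varphi_j|\le b,\qquad|\varphi_j'|\lesssim b/L,\qquad|\varphi_j''|\lesssim b/L^2.$$

For $I\subset\{1,\dots,K\}$, put $\varphi=\sum_{j\in I}\varphi_j$ and $\Phi_I(x)=(x_1+\varphi(x_2),x_2)$. Let $W^I$ equal $W\circ\Phi_I$ outside $S_o$ and $W$ on $S_o$. It is obtained by permuting pixels, so it has the law of $W$. Finally, let

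$$Y_j=\sigma\int W\big(1_{\Phi_{\{j\}}A_t}-1_{A_t}\big).$$

We claim that w.h.p., for all $I$ and all $E\in\mathcal C_o$,

$$F(\Phi_IE;W)\le F(E;W^I)-\sum_{j\in I}Y_j+(\log n)^C\frac{H^2}{\Lambda^2}. \tag{4.3}$$

*Step 3: proof of (4.3).* Write $\Phi=\Phi_I$, and consider the three terms of $F$ in turn.

Let $p$ be the inner unit normal of $E$. The shear multiplies the length element by

$$|(p_1,p_2-\varphi'p_1)|\le1-\varphi'p_1p_2+\tfrac12\varphi'^2.$$

Taylor expansion of $p_1p_2/|p|$ at $\nu$ gives $p_1p_2=\Theta\cdot p+O(1-\nu\cdot p)$, where $\Theta=(\nu_2^3,\nu_1^3)$ is smooth on $\Sigma$. Since $|\varphi'|\lesssim s/\Lambda$ and $X(1_E)\preceq s^2$,

$$\operatorname{Per}(\Phi E)-\operatorname{Per}(E)\le-\int\varphi'\Theta\cdot Dv-\int\varphi'\Theta\cdot D1_{A_t}+C\frac{s^2}{\Lambda^2}.$$

Integration by parts bounds the first integral by $C(b/L^2)H/\Lambda^2\lesssim s^2/\Lambda^3$. The second is

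$$\int_{\partial A_t}\varphi'\nu_1\nu_2=\int_{\partial A_t}\nu_2\,\partial_\tau\varphi=-\int_{\partial A_t}\varphi\,\partial_\tau\nu_2=O(b),$$

and $b\lesssim s^2/\Lambda^2$. The perimeter term of $F$ therefore increases by at most $CH^2/\Lambda^2$.

Next, $\Phi E\triangle A_t\subset\Phi(E\triangle A_t)\cup(\Phi A_t\triangle A_t)$, and $\Phi$ preserves area. The second term of $F$ thus increases by at most $Cb|E\triangle A_t|+Cb^2\lesssim H^2/\Lambda^2$.

For the noise term, let $0\le\chi(x_2)\le1$ equal one on $S_o$ and be supported inside $\tilde S_o$, with $|\chi'|\lesssim1/L$. With $g=\chi v$,

$$\sigma\int W(1_{\Phi E}-1_{A_t})=\sum_{j\in I}Y_j+\sigma\int W^Iv+\int\sigma W1_{S_o}\,(g\circ\Phi^{-1}-g).$$

Proposition 3.2 gives $\|\sigma W1_{S_o}\|_*\preceq\alpha$, on an event that does not depend on $I$ or $E$. On $\Sigma$ we have $\omega\asymp1$. Also $\tau\cdot D1_{A_t}=0$ and $s|\tau\cdot D1_E|\le\mathfrak m_E$. Hence

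$$\mathcal N(g)\lesssim\mathfrak m_E(\tilde S_o)+(1+s/L)\,|E\triangle A_t|\preceq s^2/\Lambda^2.$$

Since $\Phi$ is within $O(s)$ of the identity in $C^1$ and $\tau$ is Lipschitz on $\Sigma$, we also have $\mathcal N(g\circ\Phi^{-1})\lesssim\mathcal N(g)$. This proves (4.3).

*Step 4: a profitable shift.* The function $G(W)=\inf_{E\in\mathcal C_o}F(E;W)$ is Lipschitz in $(W_i)$ with constant $\varepsilon\sqrt H/\Lambda$. Note that $\varepsilon\sqrt{H/L}\asymp H^2$. Gaussian concentration and a union bound over the $2^K$ sets $I$ give, w.h.p.,

$$\max_I|G(W^I)-G(W)|\lesssim\frac{\varepsilon\sqrt{HK}}\Lambda\asymp\frac{H^2}{\Lambda^2}.$$

The $Y_j$ are independent centered Gaussian variables. By the graph property, $\Phi_{\{j\}}A_t\triangle A_t$ contains whole pixels of total area $\gtrsim b\Lambda^2L$. Thus $\operatorname{Var}Y_j\gtrsim\varepsilon^2H\Lambda L$. W.h.p. at least $K/10$ of the $Y_j$ exceed their standard deviations. For $I=\{j:Y_j>0\}$ we obtain

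$$\sum_{j\in I}Y_j\gtrsim K\varepsilon\sqrt{H\Lambda L}\asymp H^2\Lambda^{-3/2}.$$

Taking the infimum over $\mathcal C_o$ in (4.3), we conclude that

$$\inf_EF(E;W)\le G(W)-cH^2\Lambda^{-3/2}+(\log n)^CH^2\Lambda^{-2}<G(W),$$

provided that $k>2C$. So no minimizer belongs to $\mathcal C_o$. ∎

**4.3. Equivalence of the models.** We can now prove the main theorem.

**Theorem 4.3.** *Let $u_*$ and $V$ be as in Section 2.1, let $\rho$ be admissible, and assume (2.3). There is a coupling of $V$ and $W$ such that, w.h.p., every global minimizer $\hat u$ of (2.1) satisfies*

$$\|\hat u-U\|^2\le n^{-\theta/30}R(\sigma_\rho\gamma,\alpha),$$

*where $U$ is the ROF solution (2.2) with $\sigma=\sigma_\rho\gamma$. In particular,*

$$\|\hat u-u_*\|^2=\big(1+O(n^{-\theta/60})\big)R(\sigma_\rho\gamma,\alpha).$$

*Proof.* Use the coupling of Proposition 3.3. Define

$$P(t)=\rho_\gamma(t-\gamma V)-\rho_\gamma(\gamma V)+\xi t,\qquad M(t)=\mathbb EP(t)=\int_0^tm_\gamma.$$

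By (A2), for $|t|\le2$,

$$|M(t)-t^2/2|\lesssim|t|^3/\gamma,\qquad M(t)\ge c_\gamma t^2,\qquad c_\gamma=c\min(1,\gamma^2)\le1/2. \tag{4.4}$$

With $e=u_*-\bar u_*=O(1/n)$, we have

$$\mathcal E(u_*+h)=\mathcal E_0+\alpha J(u_*+h)-\int\xi h+\int P(h+e),$$

where $\mathcal E_0$ does not depend on $h$.

*Step 1: uniform expansion.* Let $|h|\le2$. We have $|P'|\lesssim\gamma$. By (A1), the field $B=\sup_{|t|\le2\delta}|P'(t)|$ satisfies $\mathbb EB\lesssim\delta$, and hence $\mathbb EB^2\lesssim\gamma\delta$. W.h.p. $\int B\lesssim\delta$, so

$$\Big|\int\big(P(h+e)-P(h)\big)\Big|\lesssim\frac1n\Big(\delta+\frac{\gamma\|h\|^2}{\delta^2}\Big)\prec\vartheta(r^2+\|h\|^2).$$

For the centered fields $\eta_t=P'(t)-m_\gamma(t)$,

$$\int\big(P(h)-M(h)\big)=\int_0^2\!\int_{\{h>t\}}\eta_t\,dx\,dt-\int_{-2}^0\int_{\{h<t\}}\eta_t\,dx\,dt.$$

For each fixed $t$, Proposition 3.2 gives $\|\eta_t\|_*\preceq\alpha$ w.h.p. If $|t|\le\delta$, it gives the better bound

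$$\|\eta_t\|_*\preceq\big(\sqrt{\delta/\gamma}+\sqrt s\big)\alpha\prec\vartheta\alpha.$$

By Fubini's theorem and Markov's inequality, w.h.p. these bounds fail only on a set of $t$ of measure at most $n^{-3}$. That set contributes $O(\gamma n^{-3})$.

Let $\Psi(h)=\alpha J(u_*+h)-\sigma\int Wh$. Using (3.2) and Proposition 3.3, we obtain w.h.p., simultaneously for all $h\in BV(\Omega)$ with $|h|\le2$,

$$\Big|\mathcal E(u_*+h)-\mathcal E_0-\Psi(h)-\int M(h)\Big|\prec\vartheta\big(r^2+\|h\|^2+\alpha\mathcal N(h)\big)+\alpha\mathcal N(h^\sharp). \tag{4.5}$$

*Step 2: localization.* Let $h=\hat u-u_*$. By Proposition 3.4, $|h|\le2$. Compare $\hat u$ with $u_*$, and use (4.5), (4.4), (3.1) and $\mathcal N(h^\sharp)\le\mathcal N(h)$. This gives

$$\alpha X(\hat u)+c_\gamma\|h\|^2\prec r^2+\vartheta\|h\|^2+\alpha\|h\|+\alpha\mathcal N(h).$$

For small $a$, (3.3) and Young's inequality yield $\alpha X(\hat u)+\|h\|^2\prec r^2$. By Lemma 3.1 and Proposition 4.1, the right side of (4.5) is therefore $\prec\vartheta r^2$ both at $h$ and at $h_0$.

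*Step 3: comparison.* The functional $\Psi$ is convex, and optimality of $U$ means that $-h_0\in\partial\Psi(h_0)$. Together with $\mathcal E(\hat u)\le\mathcal E(U)$, this gives

$$\int\mathcal D(h,h_0)\prec\vartheta r^2,\qquad\mathcal D(x,y)=M(x)-M(y)-y(x-y).$$

We claim that, for $|x|,|y|\le2$,

$$\frac{c_\gamma}4(x-y)^2-\mathcal D(x,y)\prec n^{-1/8}(x^2+y^2)+y^21_{\{|y|>2\delta\}}. \tag{4.6}$$

By (4.4), replacing $M(y)$ with $y^2/2$ causes an error of the allowed size. It remains to consider $\mathcal D_0=M(x)+y^2/2-xy$.

If $|x|\le n^{-1/8}$, then $\mathcal D_0\ge\frac12(x-y)^2-Cn^{-1/8}x^2/\gamma$. If $|x|>n^{-1/8}$, then

$$\mathcal D_0\ge c_\gamma x^2-xy\ge\frac{c_\gamma}4(x-y)^2-\frac{y^2}{c_\gamma},$$

and either $|y|>2\delta$ or $y^2\le4n^{-1/4}x^2$. This proves (4.6).

Integrating (4.6) and using the second bound in (4.1), we get $\|h-h_0\|^2\prec\vartheta r^2$. By Proposition 4.2, this is $\prec n^{-\theta/24}R(\sigma,\alpha)$. The first assertion follows for small $a$. The second then follows from the concentration statement in Proposition 4.2. ∎

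## 5. Comparison of fidelities

**5.1. The gain in PSNR.** For each $\alpha$, take the median of $\|\hat u-u_*\|^2$, using any measurable choice of minimizer. Let $\operatorname{MSE}_\rho(\gamma)$ be the infimum of these medians over $n^{\theta-1}\le\alpha\le n^{-1/2}$. The PSNR gain of $\rho_1$ over $\rho_2$, in decibels, is

$$\operatorname{Gain}(\gamma)=10\log_{10}\frac{\operatorname{MSE}_{\rho_2}(\gamma)}{\operatorname{MSE}_{\rho_1}(\gamma)}.$$

**Theorem 5.1.** *In the setting of Theorem 4.3, let $\rho_1,\rho_2$ be admissible for the same noise, and let $q=\sigma_{\rho_2}/\sigma_{\rho_1}>1$.*

*(i) For large $n$ and every $\gamma\in[n^{-a},n^a]$,*

$$(\log n)^{-C}\le\operatorname{Gain}(\gamma)\le10\log_{10}q^2+o(1).$$

*(ii) If $n^{-a}\le\gamma_0<\gamma_1\le n^a$, then*

$$\frac1{\log(\gamma_1/\gamma_0)}\int_{\gamma_0}^{\gamma_1}\operatorname{Gain}(\gamma)\frac{d\gamma}\gamma=\frac{40}7\log_{10}q^2+O\Big(\frac{\log\log n}{\log(\gamma_1/\gamma_0)}\Big).$$

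*Proof.* Let $R_*(\sigma)$ be the minimum of $R(\sigma,\alpha)$ over the same weights. Theorem 4.3 gives

$$\operatorname{MSE}_\rho(\gamma)=\big(1+O(n^{-\theta/60})\big)R_*(\sigma_\rho\gamma). \tag{5.1}$$

By Proposition 4.2,

$$\log R_*(\sigma)=\tfrac87\log(\sigma/n)+O(\log\log n). \tag{5.2}$$

Moreover, every optimal weight is within a power of $\log n$ of $(\sigma/n)^{4/7}$. Multiplying or dividing it by $q$ therefore keeps it in the allowed range.

For (i), let $h_1$ and $h_q$ be the ROF errors for the parameters $(\sigma,\alpha)$ and $(q\sigma,q\alpha)$, with the same $W$. Then $-h_1\in\partial\Psi(h_1)$ and $-h_q/q\in\partial\Psi(h_q)$. Monotonicity of $\partial\Psi$ gives $\langle h_q/q-h_1,h_q-h_1\rangle\le0$, and hence

$$\|h_q\|\le q\|h_1\|,\qquad\|h_q\|^2-\|h_1\|^2\ge\frac{q+1}{q-1}\|h_q-h_1\|^2.$$

The first inequality, with $\alpha$ optimal for $\sigma$, yields $R_*(q\sigma)\le q^2R_*(\sigma)$.

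By the last assertion of (4.1), $\|h_q-h_1\|\gtrsim\alpha$ w.h.p. The second inequality, with $q\alpha$ optimal for $q\sigma$, therefore yields

$$R_*(q\sigma)-R_*(\sigma)\gtrsim\alpha^2\ge(\log n)^{-C}R_*(\sigma).$$

Together with (5.1), this proves (i).

For (ii), put $\phi(x)=\log R_*(\sigma_{\rho_1}e^x)$ and $x_j=\log\gamma_j$. By (5.2),

$$\int_{x_0}^{x_1}\big(\phi(x+\log q)-\phi(x)\big)dx=\int_0^{\log q}\big(\phi(x_1+y)-\phi(x_0+y)\big)dy=\tfrac87(x_1-x_0)\log q+O(\log\log n).$$

Multiply by $10/((x_1-x_0)\log10)$ and apply (5.1). ∎

**5.2. Cauchy noise.** We call the limit in (ii), taken along any ranges with $\log(\gamma_1/\gamma_0)/\log\log n\to\infty$, the *average gain*. It does not depend on the image.

**Corollary 5.2.** *In the setting of Theorem 5.1, let $V$ be standard Cauchy. For large $n$, the model (1.1) has a strictly higher PSNR than any other fixed admissible model, at every $\gamma\in[n^{-a},n^a]$. Its average gain is*

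$$\frac{40}7\log_{10}\frac{\pi^2}8=0.521\ldots\ \text{dB}$$

*over $L^1$-TV, and at least $0.32$ dB over every nonconstant even convex Lipschitz fidelity, normalized as in (A2).*

*Proof.* Let $g$ be the Cauchy density. For admissible $\rho$, Cauchy–Schwarz gives

$$1=m'(0)=-\int\psi g'\le\sigma_\rho\Big(\int\frac{g'^2}g\Big)^{1/2}=\frac{\sigma_\rho}{\sqrt2}.$$

Equality holds only if $\psi$ is proportional to $g'/g$, that is, only for (1.1).

For nondecreasing $\psi$, Feng, Kao, Xu and Samworth [10] proved the sharper bound $\sigma_\rho^{-2}\le\int_0^1(\hat\jmath')^2$. Here $\hat\jmath$ is the least concave majorant of $g$ composed with its quantile function, which in our case is $\sin^2(\pi x)/\pi$. The integral equals $0.4391\ldots$, so $\sigma_\rho^2>2.277$. Now apply Theorem 5.1. ∎

The first part of this proof also applies to symmetric stable noise of any index below two. There too, the likelihood is the best admissible fidelity.

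Table 1 lists some values for Cauchy noise. Its last row concerns a wrongly specified scale $k\gamma$. The variance follows from $\mathbb E(k^2+V^2)^{-1}=1/(k(1+k))$ and its derivative in $k$. It shows that the Cauchy model still beats $L^1$-TV for $0.4\le k\le2.5$.

*Table 1: Effective variances, and average loss relative to (1.1).*

| Fidelity | $\sigma_\rho^2$ | Loss (dB) |
|---|---|---|
| $\log(\gamma^2+t^2)$ | $2$ | $0$ |
| Even, convex and Lipschitz | $>2.277$ | $>0.32$ |
| $\lvert t\rvert$ | $\pi^2/4$ | $0.521$ |
| $\log(k^2\gamma^2+t^2)$ | $\frac{(1+k)^2}{2k}$ | $\frac{40}7\log_{10}\frac{(1+k)^2}{4k}$ |

The value $0.521$ dB is close to the gains of $0.55$ and $0.66$ dB measured in [22]. Those experiments use natural images, a discretized total variation and an additional quadratic penalty, so our theorems do not apply to them literally.

## 6. Conclusion

For smooth periodic images with nondegenerate critical points, and parameters in the range (2.3), an admissible fidelity affects TV denoising to leading order only through its effective variance. Under Cauchy noise, the nonconvex likelihood is the best such fidelity. Its average gain is $0.521$ dB over $L^1$-TV and at least $0.32$ dB over every even convex Lipschitz fidelity.

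The equivalence with Gaussian noise and the strict ordering hold at each noise scale in this range. The exact number of decibels is proved only as an average over scales. Its convergence at a fixed scale remains open, as do extensions to blur, to images with edges and to the median-penalized model of [22].
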